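\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\algrule}{\vspace{0.08in}\hrule\vspace{0.08in}}

\title{Square-Root Regret without Unsafe Actions\\ for Bandits with General Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $d$-dimensional bandits with $K$ unknown convex Lipschitz constraints and adversarial concave rewards. Rewards and costs are observed with noise, and only at the action taken. The learner is given one action that satisfies the constraints with slack $\delta$. We present a polynomial-time algorithm that, with high probability, \emph{never} takes an infeasible action and has regret $\tilde O(\poly(d)\,\delta^{-3/2}\sqrt T)$. No parametric model, smoothness or curvature is assumed. The rate $\delta^{-3/2}\sqrt T$ is optimal, even for one constraint and a known linear reward. If only the cumulative cost must be nonpositive in every round, the optimal rate becomes $\delta^{-1}\sqrt T$ for $T\ge\delta^{-4}$. The main ingredient is a new algorithm for adversarial bandit convex optimization that attains $\sqrt T$ regret while visiting only $\poly(d,\log T)$ distinct points.
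\end{abstract}

\section{Introduction}
A learner that chooses a drug dose or tunes a physical system has to respect limits that it does not know in advance. These limits are seldom linear, and the learner typically finds out the cost of an action only by taking it. The theory of constrained linear bandits handles these two difficulties separately. In particular, Liu, Li, Shi and Ying \cite{LLSY} obtain $\sqrt T$ regret and eventually zero violation for nonlinear costs that are revealed \emph{before} the decision, and for \emph{linear} costs that are revealed after it. We address both difficulties at once, for convex costs.

In round $t\in[T]$ the learner takes an action $x(t)$ in the Euclidean unit ball $\A\subset\mathbb R^d$. It then observes a reward $R(t)$ with mean $r_t(x(t))$ and costs $W^{(k)}(t)$ with means $w^{(k)}(x(t))$, $k\in[K]$. The concave functions $r_t$ and the convex functions $w^{(k)}$ are unknown. The problem is
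\begin{align}
\text{maximize }&\ \sum_{t=1}^T r_t(x(t))\\
\text{subject to }&\ w^{(k)}(x(t))\le 0,\quad\forall\, t\in[T],\ k\in[K].\label{eq:action}
\end{align}
A stochastic linear bandit is the special case in which all $r_t$ equal one affine function.

\subsection*{Anytime action constraints}
In the terminology of \cite{LLSY}, \eqref{eq:action} is an \emph{anytime action constraint}, the strictest of the formulations compared there. It implies the \emph{anytime cumulative constraint}
\begin{equation}\label{eq:cum}
\sum_{t=1}^\tau w^{(k)}(x(t))\le0,\quad\forall\,\tau\in[T],\ k\in[K],
\end{equation}
which \cite{LLSY} imposes in expectation.

For linear costs, \eqref{eq:action} is manageable because observations at safe actions predict the cost everywhere. A convex cost can turn upward just beyond the region explored so far. Certifying an action with slack $\varepsilon$ can therefore take $\varepsilon^{-2}$ observations close to that action. For $\sqrt T$ regret the slack must be about $T^{-1/2}$, so the learner can afford to certify very few points. Yet adversarial rewards keep moving the best action along an unknown, curved boundary. We show that these demands are compatible.

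\subsection*{Main Contributions}
Suppose that the action $0$ is feasible with slack $\delta$. We give a polynomial-time algorithm that satisfies \eqref{eq:action} with high probability and has regret
\[
\tilde O\big(\poly(d)\,\delta^{-3/2}\sqrt T\big)
\]
against any reward sequence fixed in advance (Theorem~\ref{thm:main}). The number of constraints enters only through logarithms. To our knowledge, no $\sqrt T$ bound under \eqref{eq:action} was known for general convex constraints observed with noise, even for a fixed linear reward. The result also gives safe noisy convex optimization with sample complexity of order $\varepsilon^{-2}$ (Corollary~\ref{cor:opt}).

The dependence on $T$ and $\delta$ is optimal (Theorem~\ref{thm:lower}). Under \eqref{eq:cum}, the optimal dependence for large $T$ is $\delta^{-1}\sqrt T$ (Theorem~\ref{thm:cum}). Thus, up to dimensional and logarithmic factors, making every action safe costs a factor $\delta^{-1/2}$ over making every cumulative sum safe.

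Both upper bounds come from a result on \emph{unconstrained} adversarial bandit convex optimization: $\sqrt T$ regret is attainable in polynomial time with only $\poly(d,\log T)$ distinct query points (Theorem~\ref{thm:few}). Its proof is short and does not use any earlier bandit algorithm as a black box.

Our exponent of $d$ is large. Also, unlike \cite{LLSY}, we compare with the best fixed feasible action and do not treat context-dependent policies.

\subsection*{Related Work}
For unknown \emph{linear} constraints, safe linear bandits were introduced in \cite{AAT}, and $\sqrt T$ regret is obtained in \cite{MAAT,PGBJ,GS}. For adversarial convex losses with full information, regret $T^{2/3}$ \cite{CK} was improved to $\sqrt T$ \cite{HCA}. Beyond linear constraints, SafeOpt \cite{SGBK} uses a kernel model. The bounds of \cite{SY} depend on the eluder dimension of the constraint class, which is exponential in $d$ for convex functions. The $\sqrt T$ bound of \cite{HA} needs a smooth, strongly convex constraint and several noiseless evaluations per round. The closest setting to ours is that of the log-barrier method of \cite{UAKK}. It solves a fixed smooth convex problem safely from noisy values, with sample complexity of order $\varepsilon^{-6}$ and a much milder dependence on $d$ than ours. Primal-dual reductions such as \cite{CCMRG} allow general costs, but they take infeasible actions and control only cumulative violation.

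Without unknown constraints, $\poly(d)\sqrt T$ regret was obtained in \cite{AFHKR} for a fixed convex loss, by a method that already uses few distinct points. For adversarial losses, Hazan and Li \cite{HL} run a finite-armed algorithm on grids inside a sequence of ellipsoids, with restarts. Our phases have a similar structure, but their grids and regret are at least exponential in $d$. The first polynomial-time $\poly(d)\sqrt T$ algorithm is due to Bubeck, Eldan and Lee \cite{BEL}, and \cite{FHLM} improves the exponent. These two algorithms draw a fresh point in every round, which is too expensive here.

We borrow several tools. Safe steps based on a Lipschitz bound are used in \cite{SGBK,UAKK}. The extension of a loss through the gauge of the feasible set follows \cite{Mha,FHLM}. Finite differences at a random point are used to approximate subgradients in \cite{LSV}. Increasing the learning rate to absorb estimation errors follows \cite{BEL,LLWZ}.

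\noindent{\bf Notation.} We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $\mathbf e_i$ for the coordinate vectors. The letter $C$ denotes absolute constants that may change between occurrences, and $C_0,C_1,\dots$ are sufficiently large absolute integers, fixed in this order. For a failure probability $\chi\in(0,1)$ we set
\[
L=\lceil C_0\log(2dKT/\chi)\rceil,
\]
and $\tilde O$ hides powers of $L$. We put $w=\max_k w^{(k)}$ and $\X=\{x\in\A:w(x)\le0\}$. Running times count arithmetic operations.

\section{A Safe Algorithm with Few Targets}\label{sec:alg}
The algorithm has two parts. A \emph{selector} proposes a target $y(t)\in\A$, which may be infeasible. A \emph{walk} turns it into a safe action $\alpha y(t)$. We explain each part and then state it formally.

For $y\in\A$ let
\[
\gamma(y)=\min\{c\ge1:\ y/c\in\X\}.
\]
The last feasible point on the segment from $0$ to $y$ is $y/\gamma(y)$. Whenever $y$ is proposed, its walk measures the costs at its current position. Once it has certified some slack, it advances by that amount. The selector is asked to minimize the losses
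\begin{equation}\label{eq:ext}
h_t(y)=\frac\delta2P_t(y,\gamma(y)),\qquad P_t(y,c)=c\,\big(2-r_t(y/c)\big),
\end{equation}
which are convex on the \emph{known} set $\A$. At the $i$th visit to a target, the walk supplies $h_t(y)$ with a bias of order $i^{-1/2}$. With $M$ distinct targets the total bias is of order $\sqrt{MT}$, so $M$ must be small. Our selector has $M=O(d^5L^6)$.

\algrule
\noindent{\bf The Safe Algorithm}
\algrule
\noindent{\bf Initialization:} Start the selector with bias budget $B=C_5L\sqrt{MT/\delta}$. Every new target has position $\alpha=\delta$.

\noindent For $t=1,\dots,T$:
\begin{itemize}[leftmargin=*]
\item {\bf Act:} Obtain a target $y(t)$, let $\alpha$ be its position, and take $x(t)=\alpha y(t)$.
\item {\bf Report:} Give the selector the feedback $Y(t)=\delta(2-R(t))/(2\alpha)$.
\item {\bf Advance:} Let $n$ be the number of visits to this target at its current position. Let $\hat w$ be the largest of the $K$ average costs over these visits, and let $\beta_n=\sqrt{2L/n}$. If $\alpha<1$ and $\hat w\le-3\beta_n$, move the position to $\min\{1,\alpha-\hat w-\beta_n\}$.
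\end{itemize}
\algrule

The selector keeps a log-concave distribution $\mu$ on $\A$ and changes it rarely. During a \emph{phase} it plays a fixed finite set of points near the center of $\mu$, until their cumulative losses differ by much more than the noise. It then builds a convex lower model of the cumulative loss and makes one exponential-weights update.

A \emph{frame} for $\mu$ is an affine coordinate system in which the mean $\bar u$ and covariance $\Sigma$ of $\mu$ satisfy
\[
\|\bar u\|_1\le10^{-3},\qquad (20L)^2I\preceq\Sigma\preceq(40L)^2I.
\]
Within a phase, all points and functions are written in the coordinates of its frame. The parameters are
\[
\kappa=C_1dL,\quad H=C_2\kappa^2,\quad N=440\,dLH,\quad \theta=\frac1{C_3\kappa dL},\quad a=\frac\theta d,\quad p=\frac\theta J,
\]
where $J=O(d^2L^2)$ is the number of design points defined below.

\algrule
\noindent{\bf The Selector} (with bias budget $B\ge\sqrt T$)
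\algrule
\noindent{\bf Initialization:} Set $s=s_0:=C_4LB/(pa^3)$ and $j=1$. Let $\mu_1$ be uniform on $\A$.

\noindent In phase $j$:
\begin{itemize}[leftmargin=*]
\item {\bf Design:} Compute a frame for $\mu_j$. The \emph{anchors} are $0$ and $\pm\ell\mathbf e_i$ for $\ell\in[L]$, $i\in[d]$. The \emph{level} of an anchor $z$ is $|z|=\|z\|_1$, and the \emph{core} consists of the anchors of level at most $1$. For each anchor $z$ with $|z|<L$, draw $L$ independent uniform points $v\in z+[-a,a]^d$. Each gives a \emph{stencil} $\{v\}\cup\{v\pm a^2\mathbf e_i:i\in[d]\}$, whose points have level $|z|$. The design points are the anchors and the stencil points.

\item {\bf Play:} In each round, \emph{probe} at most one design point, choosing a point $v$ of level $\ell$ with probability $p_v=2^{-\ell}p$. If no point is probed, draw a core point from a distribution $\pi_t$. Propose the chosen point, and set
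\[
\hat h_t(v)=Y(t)\,\mathbb I(v\text{ is probed})/p_v .
\]
Let $\hat F(v)$ be the sum of $\hat h_t(v)$ over the phase so far. The distribution $\pi_t$ starts uniform and follows projected gradient descent on the core values of $\hat h_t$, with step size $p/\sqrt T$.

\item {\bf Stop:} End the phase as soon as $\hat F(z)-\hat F(0)\ge2^{|z|}s$ for an anchor $z$ with $2^{|z|}s\le T$.

\item {\bf Model:} Define the \emph{defect} of a function $G$ on the stencil centered at $v$ as
\[
a^{-2}\sum_{i=1}^d\big[G(v+a^2\mathbf e_i)+G(v-a^2\mathbf e_i)-2G(v)\big].
\]
For each anchor $z$ with $|z|<L$, take its stencil on which $\hat F$ has the least defect. Let $g_z$ have coordinates $a^{-2}[\hat F(v+a^2\mathbf e_i)-\hat F(v)]$ on that stencil. With $\hat F_{\min}$ the minimum of $\hat F$ on the core, set
\[
\varphi_z(u)=\hat F(z)+\langle g_z,u-z\rangle,\qquad
U=\varphi_0-\hat F_{\min}+\max_{|z|<L}2^{-|z|}(\varphi_z-\varphi_0).
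\]

\item {\bf Update:} Set $\mu_{j+1}\propto e^{-U/V_j}\mu_j$, where $V_j=(2-j/N)Hs$. If $j<N$, go to phase $j+1$. Otherwise the \emph{epoch} ends: double $s$ and return to $j=1$ with the uniform distribution.
\end{itemize}
\algrule

No phase ends once $s>T$, so there are at most $L$ epochs. The number of distinct targets is therefore at most
\[
M:=LNJ=O(d^5L^6).
\]
The only step that is not elementary is computing a frame. This is done at most $LN$ times, by log-concave sampling (Appendix~\ref{app:frame}). Each round takes time $\poly(d,L)+O(K)$.

\section{Main Results: Regret and Safety Bounds}
We state the benchmark and the assumptions, then the upper and lower bounds, and finally the guarantee for the selector.

\subsection{Benchmark and Assumptions}
\noindent{\bf Regret:} For $\tau\in[T]$, let
\[
\mathcal R(\tau)=\max_{x\in\X}\sum_{t=1}^\tau\big(r_t(x)-r_t(x(t))\big).
\]

\begin{assumption}\label{as:r}
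The functions $r_t:\A\to[0,1]$ are concave, $1$-Lipschitz and fixed before play begins.
\end{assumption}
\begin{assumption}
The functions $w^{(k)}:\A\to[-1,1]$ are convex and $1$-Lipschitz. The noise in each reward and each cost is centered and $1$-sub-Gaussian, conditionally on the past and on the learner's random choices in the current round.
\end{assumption}
\begin{assumption}[Strictly feasible action]\label{as:s}
We have $w(0)\le-\delta$ for a known $\delta\in(0,1]$.
\end{assumption}
Some known feasible action is needed for \eqref{eq:action} to hold even in the first round.

\subsection{Upper and Lower Bounds}
\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:r}--\ref{as:s}, with probability at least $1-\chi$, every action of the safe algorithm lies in $\X$ and
\[
\mathcal R(\tau)\le C\,d^{19}L^{18}\,\frac{\sqrt T}{\delta^{3/2}}\qquad\text{for all }\tau\in[T].
\]
\end{theorem}
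Restarting on blocks of doubling length replaces $\sqrt T$ by $\sqrt\tau$.

\medskip\noindent{\bf Sharpness in the horizon and the slack.} The next bound holds on a single linear instance. The learner loses reward because it cannot rule out a bend in the constraint just ahead.

\begin{theorem}\label{thm:lower}
Let $\delta\le1/4$ and $K=1$. Suppose an algorithm satisfies \eqref{eq:action} with probability at least $3/4$ on every instance that meets Assumptions \ref{as:r}--\ref{as:s}. For $r_t(x)=(1+x_1)/2$, $w(x)=\delta(x_1-1)$ and independent standard Gaussian noise, it has
\[
\E[\mathcal R(T)]\ge\frac1{512}\min\Big\{T,\ \frac{\sqrt T}{\delta^{3/2}}\Big\}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\medskip\noindent{\bf Safe optimization.} When the reward does not change, Theorem~\ref{thm:main} and Jensen's inequality give the following.
\begin{corollary}\label{cor:opt}
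Suppose also that $r_t=r$ for all $t$. For some $T=\tilde O(\poly(d)\,\delta^{-3}\varepsilon^{-2})$, with probability at least $1-\chi$, all actions are feasible and their average is a feasible $\varepsilon$-maximizer of $r$ on $\X$.
\end{corollary}

\subsection{Bandit Convex Optimization with Few Distinct Points}
\begin{theorem}\label{thm:few}
Let $h_t:\A\to[0,1]$ be any convex functions fixed in advance. Suppose the selector receives
\[
Y(t)=h_t(y(t))+\xi(t)+b(t),
\]
where $\xi(t)$ is conditionally centered and $1$-sub-Gaussian, and the biases $b(t)\in[-1,1]$ are arbitrary. The selector proposes at most $M$ distinct points. With probability at least $1-\chi/(2T)$, every $\tau\in[T]$ with $\sum_{t\le\tau}|b(t)|\le B$ satisfies
\[
\sum_{t\le\tau}\big(h_t(y(t))-h_t(x)\big)\le\Gamma B\qquad\text{for all }x\in\A,
\]
where $\Gamma=4dLHs_0/B=O(d^{16}L^{14})$.
\end{theorem}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:few}}
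The central observation is that the selector gains from every completed phase. A phase ends when its cumulative loss varies by about $s$ near the center of $\mu$. If the variation comes from a slope, gradient descent on the core has done better than the center. If it comes from curvature, the center has done better than a constant fraction of $\mu$. Either way the selector beats the $\mu$-average of the model by order $s$. This gain pays for the probes and for the second-order term of exponential weights. After $N$ phases the regret is negative, and the surplus pays for doubling $s$.

\subsection{Regret of the Selector}
In the frame of a phase, put $\rho(u)=L+\|u\|_1$. The following three lemmas are proved in Appendices \ref{app:frame}, \ref{app:model} and \ref{app:gain}.

\begin{lemma}\label{lem:frame}
In a frame for a log-concave $\mu$ on $\A$, every closed half-space that contains a point $u$ with $\|u\|_1\le L$ has $\mu$-measure at least $1/4$. All such points lie in $\A$. Moreover, $\E_\mu e^{\rho/\kappa}\le2$.
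\end{lemma}

\begin{lemma}\label{lem:model}
With probability at least $1-\chi/(2T)$, all computed frames are correct and the following holds after every round $\tau$ with $\sum_{t\le\tau}|b(t)|\le B$. Let $F$ and $S$ be the sums of $h_t$ and $h_t(y(t))$ over the current phase up to round $\tau$. Let $U$ be the model given by the current estimates. Then $\|g_0\|_\infty\le17s$ and, on all of $\A$,
\[
|U|\le60\,s\rho,\qquad S-F\le-U+C_*\theta s\rho .
\]
Here $C_*$ is an absolute constant that does not depend on $C_3$.
\end{lemma}

\begin{lemma}\label{lem:gain}
If the phase ends in a round covered by Lemma~\ref{lem:model}, then for every $V\ge Hs$,
\[
V\log\E_{\mu_j}e^{-U/V}\le-s/20 .
\]
\end{lemma}

Fix $x\in\A$ and a round $\tau$ covered by Lemma~\ref{lem:model}. Let $\nu$ be uniform on $(1-1/T)x+\A/T$, in the original coordinates. Convexity gives $\E_\nu h_t\le h_t(x)+1/T$. Hence, on any interval, the regret against $x$ exceeds the regret against $\nu$ by at most $1$.

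Within an epoch, consider the potential $D_j=\mathrm{KL}(\nu\|\mu_j)\ge0$. It starts at $D_1=d\log T\le dL$. The variational formula for relative entropy and Lemma~\ref{lem:frame} give, in phase $j$,
\begin{equation}\label{eq:dv}
\E_\nu\rho\le\kappa\big(D_j+\log\E_{\mu_j}e^{\rho/\kappa}\big)\le\kappa(D_j+1).
\end{equation}
For a completed phase, $D_{j+1}-D_j=\E_\nu U/V_j+\log\E_{\mu_j}e^{-U/V_j}$. Lemma~\ref{lem:gain} therefore yields
\[
-\E_\nu U\le V_j(D_j-D_{j+1})-s/20 .
\]
Take $C_3\ge440C_*$, so that $C_*\theta s\kappa\le s/(440dL)=V_{j-1}-V_j\le s/40$. By Lemma~\ref{lem:model} and \eqref{eq:dv},
\begin{equation}\label{eq:drift}
S-\E_\nu F\le V_{j-1}D_j-V_jD_{j+1}-s/40 .
\end{equation}
For an unfinished phase $j$, Lemma~\ref{lem:model} and \eqref{eq:dv} give instead
\begin{equation}\label{eq:open}
S-\E_\nu F\le61s\kappa(D_j+1)\le V_{j-1}D_j+Hs .
\end{equation}
These bounds telescope, and $V_0=2Hs$. On any initial part of an epoch, the regret against $x$ is thus at most
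\[
2dLHs+Hs+1\le4dLHs .
\]
On a completed epoch, \eqref{eq:drift} bounds it by
\[
2dLHs+1-Ns/40\le-8dLHs .
\]
The next epoch has scale $2s$, so this surplus covers any initial part of it. The regret up to $\tau$ is therefore at most $4dLHs_0=\Gamma B$ during the first epoch, and at most $0$ afterwards. Finally, $1/p=O(d^4L^4)$ and $1/a=O(d^3L^2)$, so $\Gamma=O(d^{16}L^{14})$. This proves Theorem~\ref{thm:few}. \hfill$\square$

\subsection{Safety and Regret of the Full Algorithm}
Let $\alpha(t)$ be the position used in round $t$, and let $i(t)$ count the visits to $y(t)$ up to and including that round. The next two lemmas are proved in Appendix~\ref{app:walk}.

\begin{lemma}\label{lem:ext}
We have $1\le\gamma\le1/\delta$. The loss $h_t$ in \eqref{eq:ext} is convex, satisfies $\delta\gamma/2\le h_t\le\delta\gamma\le1$, and equals $\frac\delta2(2-r_t)$ on $\X$. For $c'\ge c\ge1$,
\[
0\le P_t(y,c')-P_t(y,c)\le3(c'-c).
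\]
\end{lemma}

\begin{lemma}\label{lem:walk}
With probability at least $1-\chi/2$, in every round $x(t)\in\X$ and
\[
0\le\frac1{\alpha(t)}-\gamma(y(t))\le14\sqrt{\frac{L\,\gamma(y(t))}{\delta^3\,i(t)}}+\frac{528L}{\delta^3\,i(t)} .
\]
\end{lemma}

Lemma~\ref{lem:walk} gives the safety claim. Since $\alpha(t)\ge\delta$, the feedback has the form required by Theorem~\ref{thm:few}, with
\[
b(t)=\frac\delta2P_t\Big(y(t),\frac1{\alpha(t)}\Big)-h_t(y(t)).
\]
The functions $h_t$ do not depend on the play. We work on the events of Theorem~\ref{thm:few} and Lemma~\ref{lem:walk}.

We may assume $2\Gamma B/\delta\le T$, since otherwise $\mathcal R(\tau)\le T<2\Gamma B/\delta$. This assumption implies $ML^2/\delta^3\le T$, and in particular $1/\delta\le T$.

Put $G_\tau=\sum_{t\le\tau}\gamma(y(t))$. There are at most $M$ targets, so $\sum_t1/i(t)\le ML$. Lemmas \ref{lem:ext} and \ref{lem:walk} and the Cauchy--Schwarz inequality give
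\begin{equation}\label{eq:bias}
\sum_{t\le\tau}|b(t)|\le C\Big(L\sqrt{MG_\tau/\delta}+ML^2/\delta^2\Big).
\end{equation}
For large $C_5$, the right side is at most $B$ whenever $G_\tau\le4T$.

We show by induction that $G_\tau\le3T$ and that the bias budget is respected. If $G_{\tau-1}\le3T$, then $G_\tau\le3T+1/\delta\le4T$, so the budget is respected up to round $\tau$. Theorem~\ref{thm:few} with the safe action as comparator then gives
\[
G_\tau\le\frac2\delta\sum_{t\le\tau}h_t(y(t))\le\frac2\delta(\delta T+\Gamma B)\le3T .
\]

Finally, $\frac\delta2(2-r_t(x(t)))\le\frac\delta2P_t(y(t),1/\alpha(t))=h_t(y(t))+b(t)$. Applying Theorem~\ref{thm:few} to $x\in\X$, we obtain
\[
\mathcal R(\tau)\le\frac2\delta(\Gamma+1)B=O\big(d^{18.5}L^{18}\,\delta^{-3/2}\sqrt T\big).
\]
This proves Theorem~\ref{thm:main}. \hfill$\square$

\section{Conclusions and Extensions}
Unknown convex constraints can be respected in every round, from noisy bandit feedback and in polynomial time, at the optimal rate $\delta^{-3/2}\sqrt T$. The optimal dependence on $d$ remains open, and our exponent is too large for practical use. We also do not treat adaptive adversaries, because the stencils must be independent of the losses. We close with the cumulative formulation of \cite{LLSY}.

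\medskip\noindent{\bf Anytime Cumulative Constraints:} Under \eqref{eq:cum}, the learner can save slack by playing $0$ and spend it on a direct visit to a target, as in conservative bandits \cite{WSLS}. The walk is then unnecessary, and the dependence on $\delta$ improves.

\begin{theorem}\label{thm:cum}
Under Assumptions \ref{as:r}--\ref{as:s}, there is a polynomial-time algorithm that, with probability at least $1-\chi$, satisfies \eqref{eq:cum} and has
\[
\mathcal R(\tau)\le\poly(d,L)\big(\delta^{-1}\sqrt T+\delta^{-3}\big)\qquad\text{for all }\tau\in[T].
\]
Conversely, for $\delta\le1/4$, any algorithm that satisfies \eqref{eq:cum} with probability at least $3/4$ on every instance has $\E[\mathcal R(T)]\ge\frac1{16}\min\{T,\delta^{-1}\sqrt T\}$ on the instance of Theorem~\ref{thm:lower}.
\end{theorem}
The proof is in Appendix~\ref{app:cum}. With $\chi\le\delta/T$ and one extra initial play of $0$, the expected cumulative cost is also nonpositive in every round, which is the requirement of \cite{LLSY}.

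\appendix

\section{Proof of Lemma \ref{lem:frame} and Computation of Frames}\label{app:frame}
We use standard facts from \cite[Section 5]{LV07}. Marginals of log-concave distributions are log-concave. A real log-concave variable $X$ with standard deviation $\sigma$ has density at most $1/\sigma$, and satisfies
\[
\Prob(X\ge\E X)\ge1/e,\qquad \Prob(|X-\E X|>t\sigma)\le e^{1-t}.
\]

A half-space containing $u$ is within distance $L+1$ of $\bar u$, and the marginal in its normal direction has $\sigma\ge20L$. Its measure is thus at least $1/e-(L+1)/(20L)>1/4$. If $u$ were outside $\A$, some half-space containing $u$ would have measure zero.

Each coordinate has $\sigma\le40L$. For large $C_1$, the tail bound gives $\E_\mu e^{d|u_i|/\kappa}\le3/2$, and $e^{L/\kappa}\le4/3$. H\"older's inequality then gives $\E_\mu e^{\rho/\kappa}\le2$. \hfill$\square$

\medskip\noindent{\bf Computation.} Each $U$ is a maximum of $O(dL)$ affine functions. Hence every $\mu_j$ is log-concave, and its unnormalized density can be evaluated in time $\poly(d,L)$. Hit-and-run samples a log-concave distribution to total variation distance $\eta$ in $\poly(d,\log(1/\eta))$ steps, provided its covariance is known up to constant factors and the starting distribution has bounded chi-square divergence from it \cite{LV06}.

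Under Lemma~\ref{lem:model}, $|U|/V_j\le(60/C_2)\rho/\kappa$. By Lemma~\ref{lem:frame}, the chi-square divergences between $\mu_j$ and $\mu_{j+1}$ are then at most a small constant. By the Cauchy--Schwarz inequality and the tail bound, their covariances agree up to a factor $2$. So we can sample $\mu_{j+1}$ by passing through $\mu_1,\dots,\mu_j$, using the frames already computed. The mean and covariance of $\poly(d,L)$ samples give a new frame with failure probability at most $e^{-L}$. To keep the algorithm well defined on failure events, we cap the running time and project targets onto $\A$.

\section{Proof of Lemma \ref{lem:model}}\label{app:model}
Write $s_{(\ell)}=2^\ell s$. Condition on the history at the start of a phase and on its frame, which we may assume correct. For each possible final round $\tau$, the convex function $F$ is then fixed before the stencils are drawn.

\medskip\noindent{\bf Oscillation and subgradients.} For $\ell\in[L]$, let $O_\ell$ be the maximum of $F(z)-F(0)$ over anchors of level $\ell$. Convexity and $F(u)+F(-u)\ge2F(0)$ give $|F(u)-F(0)|\le O_\ell$ for $\|u\|_1\le\ell$. Let $\ell<L$, and let $g$ be a subgradient at a point $u$ with $\|u\|_1\le\ell+1/2$. Comparing $u$ with $u\pm\mathbf e_i/2$ gives
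\begin{equation}\label{eq:lip}
\|g\|_\infty\le4O_{\ell+1}.
\end{equation}
All possible stencil points of level $\ell$ lie in this region, since $da+a^2\le1/2$.

\medskip\noindent{\bf Some stencil has small defect.} Let $\psi$ be convex on the line with $|\psi'|\le G$ on $[-a-a^2,a+a^2]$, and let $v$ be uniform on $[-a,a]$. Then
\[
\E\frac{\psi(v+a^2)+\psi(v-a^2)-2\psi(v)}{a^2}\le\E\big[\psi'(v+a^2)-\psi'(v-a^2)\big]\le\frac{4a^2G}{2a}=2aG .
\]
Apply this in each coordinate and use \eqref{eq:lip}. The defect of $F$ on a stencil of level $\ell$ is nonnegative and has mean at most $8\theta O_{\ell+1}$. By Markov's inequality, except with probability $2^{-L}$, a given anchor has a stencil with
\begin{equation}\label{eq:defect}
\text{defect of }F\le16\,\theta\,O_{\ell+1}.
\end{equation}

\medskip\noindent{\bf Estimation errors.} Apart from the biases, $\hat F(v)-F(v)$ is a sum of two martingales with conditionally $(1/p_v)$-sub-Gaussian increments. One comes from the probing and the other from the noise. The biases contribute at most $B/p_v$. Thus, except with probability $Ce^{-L}$, a point $v$ of level $\ell$ satisfies
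\begin{equation}\label{eq:est}
|\hat F(v)-F(v)|\le\frac{C\sqrt{TL}+B}{p_v}\le a^3s_{(\ell)},
\end{equation}
where we used $s\ge s_0$ and took $C_4$ large. Put $q=\sum_vp_v\le\theta$. In the same way, except with probability $CTe^{-L}$, we have $|Y(t)|\le C\sqrt L$ throughout and
\begin{equation}\label{eq:mart}
\sum_t\langle\pi_t,h_t-\hat h_t\rangle\le a^3s,\qquad
S\le(1-q)\sum_t\langle\pi_t,h_t\rangle+\sum_vp_vF(v)+a^3s .
\end{equation}
Here the sums over $t$ run over the phase up to $\tau$. Take a union bound over starting rounds, final rounds, design points and frames. The total failure probability is at most $CT^3J2^{-L}\le\chi/(2T)$ for large $C_0$. The rest of the proof is deterministic.

\medskip\noindent{\bf The stopping rule controls the oscillation.} We claim that
\begin{equation}\label{eq:osc}
O_\ell\le2s_{(\ell)}\qquad\text{for all }\ell\in[L].
\end{equation}
If $s_{(\ell)}>T$, this follows from $0\le F\le T$. Otherwise, the stopping test did not succeed in the previous round. By \eqref{eq:est}, $O_\ell$ was then at most $(1+2a^3)s_{(\ell)}$, and one round adds at most $1$. In the first round of a phase, $O_\ell\le1$.

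\medskip\noindent{\bf The model is an approximate lower bound.} Fix an anchor $z$ of level $\ell<L$. By \eqref{eq:est}, the defects of $F$ and $\hat F$ differ by at most $4\theta s_{(\ell)}$. By \eqref{eq:defect} and \eqref{eq:osc}, the selected stencil has true defect at most $72\theta s_{(\ell)}$.

Let $v$ be its center and $g$ a subgradient of $F$ at $v$. Each coordinate of $g$ lies between the backward and forward difference quotients of $F$. By \eqref{eq:lip} and \eqref{eq:osc}, these quotients are at most $16s_{(\ell)}$ in absolute value. Therefore
\[
\|g_z-g\|_\infty\le74\theta s_{(\ell)},\qquad\|g_z\|_\infty\le17s_{(\ell)} .
\]
Since $\|v-z\|_1\le\theta$, every $u\in\A$ satisfies
\[
F(u)\ge F(v)+\langle g,u-v\rangle\ge F(z)+\langle g,u-z\rangle-32\theta s_{(\ell)}\ge\varphi_z(u)-C\theta s_{(\ell)}\rho(u).
\]
Average this inequality for $z$ and for $0$, with weights $2^{-\ell}$ and $1-2^{-\ell}$, and then maximize over $z$. This gives
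\begin{equation}\label{eq:minor}
F-\hat F_{\min}\ge U-C\theta s\rho .
\end{equation}
Also, $|\hat F(z)-\hat F(0)|\le3s_{(\ell)}$, and so $0\le\hat F(0)-\hat F_{\min}\le6s$. Together with the bound on $g_z$, this yields
\[
|U(u)|\le(9+17L)s+51s\|u\|_1\le60s\rho(u).
\]

\medskip\noindent{\bf The loss of the selector.} The core values of $\hat h_t$ have Euclidean norm at most $C\sqrt L/p$. Projected gradient descent on a simplex with step size $\eta$ has regret at most $1/\eta+\frac\eta2\sum_t\|\hat h_t\|_2^2$. With $\eta=p/\sqrt T$, we get
\[
\sum_t\langle\pi_t,\hat h_t\rangle\le\hat F_{\min}+CL\sqrt T/p\le\hat F_{\min}+a^3s .
\]
By \eqref{eq:osc}, a design point of level $\ell$ has $F(v)-\hat F_{\min}\le11s_{(\ell)}$. Hence
\[
\sum_vp_v\big(F(v)-\hat F_{\min}\big)\le11Jps=11\theta s .
\]
Now \eqref{eq:mart} gives $S\le\hat F_{\min}+14\theta s$. Combining this with \eqref{eq:minor} proves the lemma. \hfill$\square$

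\section{Proof of Lemma \ref{lem:gain}}\label{app:gain}
Put $c_0=\hat F(0)-\hat F_{\min}\ge0$ and $\psi_z=2^{-|z|}(\varphi_z-\varphi_0)$. Then $\psi_0=0$ and
\[
U(u)=c_0+\langle g_0,u\rangle+\max_z\psi_z(u),\qquad
\psi_z(z)=2^{-|z|}\big(\hat F(z)-\hat F(0)-\langle g_0,z\rangle\big).
\]
Let $m=\max_z\psi_z(z)\ge0$. We bound $m$ from below using two anchors.

The anchor that ended the phase has level $\ell<L$, because $2^L>T$. Since $\ell2^{-\ell}\le1/2$, it gives $m\ge s-\|g_0\|_\infty/2$. A level-one anchor with $\langle g_0,z\rangle=-\|g_0\|_\infty$ gives $m\ge(\|g_0\|_\infty-c_0)/2$. Adding these two inequalities shows that $c_0+m\ge s/2$.

Let $z$ attain $m$. The affine function $\psi_z$ is at least $m$ on a half-space containing $z$, which has measure at least $1/4$ by Lemma~\ref{lem:frame}. Elsewhere $\max_z\psi_z\ge0$. Therefore
\[
\E_{\mu_j}U\ge c_0+\frac m4-17s\|\bar u\|_1\ge\frac s8-\frac{17s}{1000}\ge\frac s{10}.
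\]
For $V\ge Hs$ we have $|U|/V\le\rho/(2\kappa)$. Use $e^{-x}\le1-x+x^2e^{|x|}/2$, the bound $\rho^2e^{\rho/(2\kappa)}\le8\kappa^2e^{\rho/\kappa}$, and Lemma~\ref{lem:frame}. For large $C_2$, they give
\[
V\log\E_{\mu_j}e^{-U/V}\le-\frac s{10}+\frac{C\kappa^2s^2}V\le-\frac s{20}.\tag*{$\square$}
\]

\section{Proofs of Lemmas \ref{lem:ext} and \ref{lem:walk}}\label{app:walk}
\noindent{\bf Lemma \ref{lem:ext}.} The Lipschitz condition gives $\delta\A\subseteq\X$, so $\gamma\le1/\delta$. The function $\gamma$ is convex, being the maximum of $1$ and the gauge of $\X$. Write
\[
P_t(y,c')-P_t(y,c)=(c'-c)\big(2-r_t(y/c')\big)+c\big(r_t(y/c)-r_t(y/c')\big).
\]
The first term lies between $c'-c$ and $2(c'-c)$. The second has absolute value at most $c(1/c-1/c')\le c'-c$. This proves the displayed inequality of the lemma. The function $P_t$ is jointly convex, as the perspective of $2-r_t$, and it is nondecreasing in $c$. Hence $h_t$ is convex. The remaining claims follow from $1\le2-r_t\le2$. \hfill$\square$

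\medskip\noindent{\bf Lemma \ref{lem:walk}.} Call the visits to one target at one position a \emph{stage}. Apply the sub-Gaussian martingale bound to the first $n$ observations of a stage, with a union bound over its first round, $n$ and $k$. With probability at least $1-2KT^2e^{-L}\ge1-\chi/2$, we always have $|\hat w-w(\alpha y)|\le\beta_n$. We work on this event.

Fix a target $y$. Write $\gamma=\gamma(y)$, $\Delta=1/\gamma-\alpha$ and $\sigma=-w(\alpha y)$. The initial position is feasible. A step has length at most $-\hat w-\beta_n\le\sigma$, so it preserves feasibility by the Lipschitz condition. Thus $\Delta\ge0$ always.

Convexity on the segment from $0$ to $y/\gamma$ gives $\sigma\ge\delta\gamma\Delta$. A stage with $\Delta>0$ ends once $\beta_n\le\sigma/4$, if not earlier, so it has at most $33L/\sigma^2$ visits. When it ends, $-\hat w\ge3\beta_n$, and hence
\[
-\hat w-\beta_n\ge(-\hat w+\beta_n)/2\ge\sigma/2 .
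\]
Each step therefore multiplies $\Delta$ by at most $1-\delta\gamma/2$. This includes a step truncated at $\alpha=1$, after which $\Delta=0$.

If $\Delta>0$ at the $i$th visit, summing the lengths of this stage and the earlier ones gives
\[
i\le\frac{33L}{(\delta\gamma\Delta)^2}\sum_{j\ge0}\Big(1-\frac{\delta\gamma}2\Big)^{2j}\le\frac{44L}{(\delta\gamma)^3\Delta^2}.
\]
If $\alpha\ge1/(2\gamma)$, it follows that $1/\alpha-\gamma\le2\gamma^2\Delta\le14\sqrt{L\gamma/(\delta^3i)}$.

Otherwise, $\sigma\ge\delta/2$ in every stage so far. If the current stage is the $j$th, then $\alpha\ge j\delta/4$ and $i\le132jL/\delta^2$. Hence $1/\alpha\le528L/(\delta^3i)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Let $\Prob_0$ denote the law under the stated instance. There, an action with $\Delta=1-x_1$ has cost $-\delta\Delta$ and regret $\Delta/2$. Set
\[
\zeta_0=\min\{1/4,(\delta^3T)^{-1/2}\},\qquad\zeta_i=\zeta_0(1-\delta)^{-i},\qquad m=\lfloor1/(2\delta)\rfloor\ge1/(4\delta).
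\]
Then $\zeta_i\le2\zeta_0\le1/2$ for $i\le m$. For $0\le i<m$, consider the alternative cost
\[
w_i=\max\{-\delta\Delta,\ \zeta_i-\Delta\}.
\]
It meets the assumptions, and its infeasible actions are those with $\Delta<\zeta_i$. It equals the original cost for $\Delta\ge\zeta_{i+1}$. For $\Delta\in[\zeta_i,\zeta_{i+1})$, the two differ by at most $\delta\zeta_i\le2\delta\zeta_0$.

Let $n_i$ count the actions with $\Delta\in[\zeta_i,\zeta_{i+1})$, and let $\mathcal E_i$ be the event that some action has $\Delta<\zeta_i$. If $\Prob_0(\mathcal E_0)<1/2$, the expected regret is at least $T\zeta_0/4$.

Otherwise $\Prob_0(\mathcal E_i)\ge1/2$ for every $i$, whereas $\mathcal E_i$ has probability at most $1/4$ under $w_i$. Stop the interaction at the first action with $\Delta<\zeta_i$, before its outcome is observed. The stopped history determines $\mathcal E_i$. By the chain rule, the relative entropy between its two laws is at most $2\delta^2\zeta_0^2\,\E_0n_i$. By Pinsker's inequality it is at least $1/8$. Thus $\E_0n_i\ge1/(16\delta^2\zeta_0^2)$. The $m$ intervals are disjoint, so
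\[
\E_0\mathcal R(T)\ge\frac{\zeta_0}2\sum_{i<m}\E_0n_i\ge\frac1{128\,\delta^3\zeta_0}.
\]
In either case, the choice of $\zeta_0$ gives the claimed bound. \hfill$\square$

\section{Anytime Cumulative Constraints}\label{app:cum}
\subsection{Upper Bound}
Set $\lambda=8\Gamma/\delta$. Choose an integer $Z=O(\Gamma L\sqrt{MT}/\delta+\Gamma^2L^2M/\delta^3)$ large enough that
\begin{equation}\label{eq:Z}
4L\sqrt{MT}+6L\sqrt{MZ/\delta}+2M\le B:=\frac{\delta Z}{8\Gamma}=\frac Z\lambda .
\end{equation}
We run the selector with budget $B$ on the convex losses $h_t=(1-r_t+\lambda w^+)/(2\lambda)\in[0,1]$.

Each target $y$ has a balance $Q$, initially $0$, and an estimate $\bar w=\min\{1,(\hat w+\beta_n)^+\}$. The estimate uses the $n$ earlier rounds in which $y$ itself was played, and $\bar w=1$ if $n=0$. When $y$ is proposed, we act as follows.
\begin{itemize}[leftmargin=*]
\item If $Q\ge\bar w$, play $y$ and subtract $\bar w$ from $Q$.
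\item Otherwise, \emph{substitute} the action $0$ and add $\delta$ to $Q$.
\end{itemize}
In both cases we report $Y(t)=(1-R(t)+\lambda\bar w)/(2\lambda)$. After $Z$ substitutions, the \emph{run} ends and everything restarts.

With probability at least $1-\chi$, Theorem~\ref{thm:few} holds in all of the at most $T$ runs, and all estimates satisfy
\[
0\le\bar w-w(y)^+\le4\sqrt{L/(n+1)} .
\]
On this event, the cumulative mean cost in a run is at most minus the sum of the balances. Balances are nonnegative, so \eqref{eq:cum} holds.

For a given target and a given $n$, there is at most one play of the target and at most $2/\delta$ substitutions. By the Cauchy--Schwarz inequality, the errors $\bar w-w(y)^+$ in a run sum to at most $4L\sqrt{MT}$ over plays and $6L\sqrt{MZ/\delta}$ over substitutions. By \eqref{eq:Z}, the total bias is at most $Z/(2\lambda)+B/2=B$. Theorem~\ref{thm:few} then bounds the regret on any initial part of a run by
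\[
2\lambda\Gamma B+Z-\lambda\sum_tw(y(t))^+\le3\Gamma Z-\lambda\sum_tw(y(t))^+ .
\]
Every balance is at most $2$. In a completed run, the deposits therefore satisfy
\[
\delta Z\le\sum_tw(y(t))^++4L\sqrt{MT}+2M\le\sum_tw(y(t))^++\delta Z/8 .
\]
So $\lambda\sum_tw(y(t))^+\ge7\Gamma Z$, and a completed run has negative regret. It follows that $\mathcal R(\tau)\le3\Gamma Z$ for all $\tau$.

\subsection{Lower Bound}
Compare the instance of Theorem~\ref{thm:lower} with the cost $\delta(x_1-1)+\varepsilon x_1$, where $\varepsilon=1/(2\sqrt T)$. Under this second cost, \eqref{eq:cum} implies
\[
\sum_t\big(1-x_1(t)\big)\ge\frac{T\varepsilon}{\delta+\varepsilon}.
\]
The relative entropy between the two laws is at most $T\varepsilon^2/2=1/8$, so their total variation distance is at most $1/4$. The displayed event thus has probability at least $1/2$ under the original instance. Hence
\[
\E[\mathcal R(T)]\ge\frac{T\varepsilon}{4(\delta+\varepsilon)}\ge\frac1{16}\min\Big\{T,\frac{\sqrt T}\delta\Big\}.\tag*{$\square$}
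\]

\end{document}
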